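# Budgets versus Speed Limits in Online Convex Optimization with Continuous Switching Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A player whose total movement over $T$ rounds is at most $S$ may save the budget and spend it when it matters. We ask what this freedom is worth, compared with a speed limit of $S/T$ per round. For convex losses it is worth nothing to first order, in any geometry. For every compact convex action set and every norm, when $1\ll S\ll\sqrt T$, the minimax regret under either constraint is $(1+o(1))\,\Delta GT/S$. Here $G$ is the Lipschitz constant and $\Delta$ is the smallest range of a 1-strongly convex function on the action set. Thus follow-the-regularized-leader is minimax optimal, including the leading constant. The lower bound uses losses with a random memory, which evolves as a martingale and acts as the price of movement. For curved losses the two constraints separate. On a Euclidean ball, a speed limit still forces regret $\Omega(T/S)$. Under a budget, we determine the exp-concave minimax regret up to absolute constants, with a phase of order $dT/S^2$, and we prove an exponential lower bound for strongly convex losses.

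## 1 Introduction

In online convex optimization (OCO), a player picks $w_t$ from a convex set $\mathcal D\subset\mathbb R^d$ and is then charged $f_t(w_t)$ for a convex loss $f_t$ chosen by an adversary. Performance over $T$ rounds is measured by the regret

$$R=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal D}\sum_{t=1}^Tf_t(w).\tag{1}$$

Wang et al. (2021) added the *continuous switching constraint*

$$\sum_{t=2}^T\|w_t-w_{t-1}\|\le S.\tag{2}$$

They considered $G$-Lipschitz losses on a Euclidean ball of diameter $D$ in dimension $d\ge2$. For $D\le S<D\sqrt T$, they placed the minimax regret between $0.05\,GD^2T/S$ and $GD^2T/S$.

Their algorithm for convex losses never uses the freedom that (2) offers. It obeys the stronger *speed limit*

$$\|w_t-w_{t-1}\|\le S/T\qquad\text{for all }t\ge2.\tag{3}$$

A player subject only to (2) could stand still in quiet periods and hurry in decisive ones. This suggests a question: **when is a budget worth more than a speed limit?** For convex losses, bounds that match only up to a constant cannot decide it. We answer it as follows, for $1\ll S\ll\sqrt T$.

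| Losses | Speed limit (3) | Budget (2) |
|---|---|---|
| Convex, any set and norm | $(1+o(1))\Delta GT/S$ | $(1+o(1))\Delta GT/S$ |
| $\alpha$-exp-concave, ball, $\alpha GD\le1$ | $\Theta(GD^2T/S)$ | $\Theta\big(\min\{\frac{GD^2T}{S},\frac{dD^2T}{\alpha S^2}\}+\text{unconstrained rate}\big)$ |
| $\lambda$-strongly convex, ball, $\lambda D\le G$ | $\Theta(GD^2T/S)$ | $Te^{-\Theta(\lambda S/G)}+O(GS)$ |

The first row is the main result. It identifies the leading constant of a sequential game, for every action set and norm, with the value of a static variational problem. The range of the best regularizer usually appears only in upper bounds. Under a movement budget, it is exactly the regret coefficient.

## 2 Related Work

We review the results closest to ours, and the ideas that we borrow.

### 2.1 Classical OCO and Optimal Regularizers

Without constraints, the optimal regret is of order $\sqrt T$ for convex losses and $\log T$ for curved losses (Zinkevich, 2003; Hazan et al., 2007; Abernethy et al., 2008). Srebro et al. (2011) showed that, in symmetric geometries, some regularizer is optimal up to logarithmic factors. Gatmiry et al. (2024) improved this to a constant factor. These results build a convex function from a supremum over martingales, following Pisier (1975), and so does our Lemma 2. The unconstrained leading constant is more complicated: for expert advice, it is given by a nonlinear partial differential equation (Drenska and Kohn, 2020). Samakhoana and Grimmer (2025) study the quantity $\Delta$ for the simplex, as an optimal smoothing problem.

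### 2.2 OCO with Switching and Ramp Constraints

Bounds on the *number* of switches are studied by Altschuler and Talwar (2018), Chen et al. (2020), and Sherman and Koren (2021). Badiei et al. (2015) impose a coordinatewise version of (3) on a player with lookahead. Besides their convex bounds, Wang et al. (2021) give an upper bound of order $Te^{-\lambda S/(2G)}+S$ for strongly convex losses under (2), without a lower bound.

### 2.3 Smoothed OCO

Movement can also be charged at a fixed price $\mu$. Zhang et al. (2022) observe in a continuous-time analysis that this multiplies the effective variance by $1+2\mu$. The same factor, and the persistent random walk behind it, appear in option pricing with transaction costs (Boyle and Vorst, 1992; Kusuoka, 1995). Azimzadeh and Bayraktar (2026) derive continuum limits for experts with a fixed switching charge. Our adversary uses the persistent walk, but with a random price. Martingale multipliers are classical in stochastic programming (Rockafellar and Wets, 1976). Our contribution is to construct one that fits a random amount of variance into a fixed horizon with no first-order loss.

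### 2.4 Movement under Exp-concave Losses

Foster and Simchowitz (2020) note that online Newton step (ONS) can move a long way. Simchowitz (2020) proves that regret $R$ can force movement $\Omega(\sqrt{T/R})$, and that ONS attains this up to logarithmic and dimension factors. Theorem 3 determines the dependence on dimension and curvature, and removes the logarithmic gap. Its upper bound uses LightONS (Wang, Zhao and Zhou, 2025), which incorporates a reduction of Cutkosky (2020). Their estimate for the number of projections also controls movement.

## 3 Main Results

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$.

**Assumption 1.** The set $\mathcal D$ is compact and convex, and contains more than one point.

**Assumption 2.** The losses are convex and differentiable, with $\|\nabla f_t(w)\|_*\le G$ on $\mathcal D$.

**Definition 1.** A function $\psi:\mathcal D\to\mathbb R$ is $\lambda$-strongly convex if, for all $w,w'\in\mathcal D$ and $s\in[0,1]$,
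$$\psi(sw+(1-s)w')\le s\psi(w)+(1-s)\psi(w')-\tfrac\lambda2s(1-s)\|w-w'\|^2.$$
We write $\Delta\in(0,\infty)$ for the infimum of $\sup\psi-\inf\psi$ over lower semicontinuous 1-strongly convex $\psi$.

**Definition 2.** A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\mathcal D$.

Let $V(T,S)$ be the minimax regret over deterministic players that satisfy (2) on every loss sequence. Define $V^{\rm sp}(T,S)$ in the same way using (3), so that $V\le V^{\rm sp}$. Our lower bounds also cover randomized players facing an oblivious adversary, even if (2) holds only in expectation. Indeed, playing the mean action increases neither the expected loss nor the expected movement.

### 3.1 Lower Bound for Convex Functions

Put $h(x)=\max_{w\in\mathcal D}\langle x,w\rangle$. For linear losses $f_t(w)=-G\langle m_t,w\rangle$ with $\|m_t\|_*\le1$,

$$R/G=h\Big(\sum_tm_t\Big)-\sum_t\langle m_t,w_t\rangle.\tag{4}$$

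The adversary has three ingredients: a source of signs, a plan for the cumulative loss, and a price.

A *sticky chain* with mean $\vartheta\in(-1,1)$ and memory $\mu\ge0$ is a sequence of signs $\xi_1,\dots,\xi_L$. The first sign has mean $\vartheta$. Each later sign copies its predecessor with probability $\mu/(1+\mu)$, and is otherwise redrawn independently with mean $\vartheta$.

The *Gaussian score* of a discrete variable $Y$ is the standard Gaussian coupled with it through quantiles. Explicitly, on $\{Y=y\}$ it is the Gaussian quantile of $\Pr(Y<y)+\omega\Pr(Y=y)$, where $\omega$ is an independent uniform variable on $(0,1)$.

**Lemma 1.** *Consider a sticky chain.*

*(a) If each $x_j$ is a real function of $\xi_1,\dots,\xi_{j-1}$, then*
$$\mathbb E\sum_{j=1}^L(\xi_j-\vartheta)x_j\le(1+|\vartheta|)\,\mu\,\mathbb E\sum_{j=1}^{L-1}|x_{j+1}-x_j|.$$

*(b) Let $\vartheta=0$, and let $Z$ be the Gaussian score of $Y=\sum_j\xi_j$. If $L/(1+2\mu)\to\infty$, then*
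$$\mathbb E\big|Y/\sqrt{(1+2\mu)L}-Z\big|\to0.$$

So, at mean zero, memory $\mu$ multiplies the variance by about $1+2\mu$ and pays the player at most $\mu$ per unit of movement.

Let $Z_1,Z_2,\dots$ be independent standard Gaussians. A *plan* is a finite sequence of vectors $v_1,\dots,v_n$, where $v_k$ is a Borel function of $Z_{<k}$ taking finitely many values. Its *endpoint* and *variation* are
$$M=\sum_{k=1}^nZ_kv_k,\qquad Q=\sum_{k=1}^n\|v_k\|_*^2.$$

**Lemma 2.** *The supremum of $\mathbb E[h(M)-Q/2]$ over all plans is at least $\Delta$.*

It is essential that $Q$ may be random. On $\mathcal D=[-1,1]$, a constant $Q$ makes $M$ Gaussian and yields at most $1/\pi$, whereas $\Delta=1/2$. To fit a random variation into exactly $T$ rounds, the adversary must vary the memory. The player could then save the budget for periods of long memory. The next lemma neutralizes such timing by making the memory a martingale.

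**Lemma 3.** *For every plan and every $\epsilon>0$, there is a plan with the same law of $(M,Q)$, together with variables $1=\tau_0\ge\dots\ge\tau_n>0$ and $p_0,\dots,p_n$, such that $\tau_k$ depends only on $Z_{<k}$, $p_k$ depends only on $Z_{\le k}$, and:*

1. *$(p_k)$ is a bounded martingale, with $p_k\ge\epsilon$ and $p_0=\mathbb EQ+\epsilon$;*
2. *$p_{k-1}(\tau_{k-1}-\tau_k)=\|v_k\|_*^2$;*
3. *$\mathbb E\max_k|p_k-p_{k-1}|\le\epsilon$.*

Here $\tau_k$ is the fraction of time left after epoch $k$, and $p_k$ is the rescaled price of movement.

> **Algorithm 1: Adversary's Policy**
>
> For $k=1,\dots,n$:
> 1. Compute $v_k,\tau_k,p_{k-1}$ from $Z_{<k}$. If $v_k=0$, draw a fresh standard Gaussian $Z_k$ and skip this epoch.
> 2. Set $L_k=\lfloor(\tau_{k-1}-\tau_k)T\rfloor$, $\ \mu_k=p_{k-1}T/(2S^2)$ and $u_k=v_k/\|v_k\|_*$.
> 3. Draw a fresh sticky chain with mean $0$, memory $\mu_k$ and length $L_k$. In round $j$ of the epoch, play $m_t=\xi_ju_k$.
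> 4. Let $Z_k$ be the Gaussian score of $Y_k=\sum_j\xi_j$, computed conditionally on the earlier epochs.
>
> In all remaining rounds, play $m_t=0$.

**Theorem 1.** *Fix $\mathcal D$ and $\|\cdot\|$. Under Assumptions 1 and 2, along any sequence with $S\to\infty$ and $S^2/T\to0$,*
$$V(T,S)\ge(\Delta-o(1))\,\frac{GT}{S}.$$

### 3.2 Upper Bound for Convex Functions

The matching algorithm is standard follow-the-regularized-leader (FTRL):

$$w_t=\arg\min_{w\in\mathcal D}\Big\{\sum_{s<t}\langle\nabla f_s(w_s),w\rangle+\frac{\psi(w)}\eta\Big\},\qquad\eta=\frac S{GT}.\tag{5}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $\psi$ is lower semicontinuous and 1-strongly convex with range $\Delta_\psi$. Then (5) obeys (3) and has regret at most $\Delta_\psi GT/S+GS/2$. Consequently, as $S\to\infty$ and $S^2/T\to0$,*
$$\lim\frac{S\,V(T,S)}{GT}=\lim\frac{S\,V^{\rm sp}(T,S)}{GT}=\Delta.$$

**Remark.** The constant is explicit in several geometries.

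- *Euclidean norm, any set of circumradius $r$, any $d\ge1$:* $\Delta=r^2/2$. Half the squared distance to the circumcenter attains this. Conversely, $\psi(w)-\psi(w_0)\ge\frac12\|w-w_0\|^2$ when $w_0$ minimizes $\psi$. The leading term therefore depends on the set only through its circumradius.
- *Unit $\ell_p$ ball with the $\ell_p$ norm, $2\le p\le\infty$:* $\Delta=\frac12d^{1-2/p}$. The function $\frac12\|w\|_2^2$ attains this. Conversely, apply the midpoint inequality one coordinate at a time. The average of $\psi$ over $\{\pm d^{-1/p}\}^d$ then exceeds $\psi(0)$ by at least $\frac12d^{1-2/p}$.
- *Simplex with the $\ell_1$ norm:* by conjugacy, $\Delta$ is twice the optimal smoothing error of Samakhoana and Grimmer (2025). Their Theorem 1.2 gives $\Delta=1/2$ for two experts and $\Delta=8/9$ for three.

### 3.3 Bounds for Curved Functions

**Assumption 3.** The norm is Euclidean and $\mathcal D=\{w:\|w\|\le D/2\}$.

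Under a speed limit, curvature does not improve the order of the regret.

**Proposition 1.** *Suppose Assumption 3 holds, $\lambda D\le G$ and $S\ge D$. Every player obeying (3) has regret at least $GD^2T/(128S)$ on some losses that satisfy Assumption 2 and are both $\lambda$-strongly convex and $(\lambda/G^2)$-exp-concave.*

Under a budget it does. Below, $V_{\rm exp}$ and $V_{\rm sc}$ denote $V$ restricted to $\alpha$-exp-concave and $\lambda$-strongly convex losses, respectively.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold and $\alpha GD\le1$. For all $d,T\ge1$ and $S>0$, up to absolute constant factors,*
$$V_{\rm exp}(T,S)\asymp\min\Big\{GDT,\ \frac{GD^2T}S,\ \frac{dD^2T}{\alpha S^2}\Big\}+\frac d\alpha\ln\Big(1+\frac{\alpha GD\sqrt T}d\Big).$$

**Remark.** Saving starts to pay at $S\asymp d/(\alpha G)$. Beyond that point, it improves on the speed limit by a factor of order $\alpha GS/d$, until the unconstrained rate is reached.

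**Theorem 4.** *Suppose Assumptions 2 and 3 hold and $b:=G/\lambda-D/2>0$. There is an absolute constant $c>0$ such that, for all $T\ge1$ and $S>0$,*
$$c\,\lambda\min\Big\{D,\frac{b^2}{b+S}\Big\}^2\,Te^{-S/b}\ \le\ V_{\rm sc}(T,S)\ \le\ \frac{\lambda D^2T}{8(e^{\lambda S/G}-1)}+\frac{GS}2.$$

**Remark.** The upper bound retunes the algorithm of Wang et al. (2021) and doubles its exponent. The lower bound shows that the exponential form is unavoidable. The two decay rates, $\lambda/G$ and $1/b$, have ratio $1-\lambda D/(2G)$, so they agree in the limit of weak curvature.

## 4 Theoretical Analysis

### 4.1 Proof of Lemma 1

(a) Summation by parts gives
$$\sum_j(\xi_j-\vartheta)x_j=x_1\sum_i(\xi_i-\vartheta)+\sum_{j<L}(x_{j+1}-x_j)\sum_{i>j}(\xi_i-\vartheta).$$
The first term has mean zero. The difference $x_{j+1}-x_j$ is determined by $\xi_{\le j}$, and for $i>j$,
$$\mathbb E[\xi_i-\vartheta\mid\xi_{\le j}]=\Big(\frac\mu{1+\mu}\Big)^{i-j}(\xi_j-\vartheta).$$
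These coefficients sum to at most $\mu$, and $|\xi_j-\vartheta|\le1+|\vartheta|$. The claim follows.

(b) Extend the stationary chain by a sign $\xi_0$, and put $\delta_j=(1+\mu)\xi_j-\mu\xi_{j-1}$. These are martingale differences. They have conditional variance exactly $1+2\mu$ and absolute value at most $1+2\mu$. Moreover,
$$\sum_{j=1}^L\delta_j=Y+\mu(\xi_L-\xi_0).$$

Divide by $\sqrt{(1+2\mu)L}$. The conditional variances now sum to one. Each difference, and the remainder term, is at most $\sqrt{(1+2\mu)/L}\to0$ in absolute value. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that the normalized $Y$ converges in law to a standard Gaussian.

Its second moments are bounded, so the convergence also holds in Wasserstein-1 distance. The quantile coupling attains that distance. ∎

### 4.2 Proof of Lemma 2

Define
$$\Phi(x)=\sup_{\rm plans}\mathbb E[h(x+M)-Q/2].$$
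We may assume $\Phi(0)<\infty$. Let $r=\max_{w\in\mathcal D}\|w\|$. The payoff of each plan is $r$-Lipschitz in $x$ with respect to $\|\cdot\|_*$, so $\Phi$ is finite and $r$-Lipschitz. The zero plan gives $\Phi\ge h$.

Fix $x,v$ and $\delta>0$. Choose a finitely valued Borel function $\zeta$ with $\mathbb E|Z_1-\zeta(Z_1)|\le\delta$. Consider the plan that starts with $v$ and continues with a plan that is $\delta$-optimal at $x+\zeta(Z_1)v$. Shorter continuations are padded with zeros. By the Lipschitz bounds, its payoff at $x$ is at least
$$\mathbb E\Phi(x+Z_1v)-\tfrac12\|v\|_*^2-\delta-2r\|v\|_*\delta.$$
Letting $\delta\to0$, we obtain

$$\mathbb E\Phi(x+Z_1v)\le\Phi(x)+\tfrac12\|v\|_*^2.\tag{6}$$

Put $\phi(s)=\Phi(x+sv)$. By (6), for all $s$ and $\sigma$,
$$\mathbb E\phi(s+\sigma Z_1)\le\phi(s)+\tfrac12\sigma^2\|v\|_*^2.$$
Convolve $\phi$ with a smooth, compactly supported probability density. The result satisfies the same inequality and has bounded derivatives. Taylor expansion as $\sigma\to0$ shows that its second derivative is at most $\|v\|_*^2$. Removing the convolution, we find that $\phi(s)-\frac12s^2\|v\|_*^2$ is concave. Hence, for $s\in[0,1]$,

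$$s\Phi(x+(1-s)v)+(1-s)\Phi(x-sv)\le\Phi(x)+\tfrac12s(1-s)\|v\|_*^2.\tag{7}$$

Let $\psi(w)=\sup_x\{\langle x,w\rangle-\Phi(x)\}$. This function is lower semicontinuous. On $\mathcal D$ it satisfies $-\Phi(0)\le\psi\le0$, because $\Phi\ge h$.

Test the suprema defining $\psi(w)$ and $\psi(w')$ at $x+(1-s)v$ and $x-sv$, respectively. With $\bar w=sw+(1-s)w'$, inequality (7) gives
$$s\psi(w)+(1-s)\psi(w')\ge\langle x,\bar w\rangle-\Phi(x)+s(1-s)\big[\langle v,w-w'\rangle-\tfrac12\|v\|_*^2\big].$$
Maximizing over $x$ and $v$ shows that $\psi$ is 1-strongly convex. Therefore $\Delta\le\Phi(0)$. ∎

### 4.3 Proof of Lemma 3

Let $\bar Q$ be a deterministic upper bound on $Q$. We first refine the plan. Replace each step $v_k$ by $N$ steps equal to $v_k/\sqrt N$, and recover $Z_k$ as the normalized sum of their $N$ Gaussians. This changes neither $M$ nor $Q$.

Realize these Gaussians as normalized increments of one Brownian motion on the grid of mesh $1/N$. Then $Q$ is a fixed function of the Brownian motion at integer times. Its conditional expectations in the refined plan are the grid values of one bounded Brownian martingale, which has continuous paths.

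By dominated convergence, the expected largest increment tends to zero as $N\to\infty$. After refining and relabeling, we may therefore assume

$$\mathbb E\max_k\big|\mathbb E[Q\mid Z_{\le k}]-\mathbb E[Q\mid Z_{<k}]\big|\le\epsilon e^{-\bar Q/\epsilon}.\tag{8}$$

Write $\sigma_k=\|v_k\|_*$, and define
$$q_k=\epsilon+\mathbb E\Big[\sum_{j>k}\sigma_j^2\,\Big|\,Z_{\le k}\Big],\qquad\bar q_k=\mathbb E[q_k\mid Z_{<k}]=q_{k-1}-\sigma_k^2\ge\epsilon.$$
Set
$$\tau_0=1,\qquad\tau_k=\tau_{k-1}\frac{\bar q_k}{q_{k-1}},\qquad p_k=\frac{q_k}{\tau_k}.$$

Then $\tau_k$ depends only on $Z_{<k}$, and
$$\mathbb E[p_k\mid Z_{<k}]=\bar q_k/\tau_k=p_{k-1}.$$
Also,
$$1\le1/\tau_k=\prod_{j\le k}(1+\sigma_j^2/\bar q_j)\le e^{\bar Q/\epsilon}.$$
Since $\epsilon\le q_k\le\epsilon+\bar Q$, this proves property 1.

Property 2 follows from $\tau_{k-1}-\tau_k=\tau_{k-1}\sigma_k^2/q_{k-1}$. Finally,
$$p_k-p_{k-1}=\frac{q_k-\bar q_k}{\tau_k}=\frac{\mathbb E[Q\mid Z_{\le k}]-\mathbb E[Q\mid Z_{<k}]}{\tau_k},$$
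so (8) gives property 3. ∎

### 4.4 Proof of Theorem 1

Fix $\epsilon>0$. By Lemma 2, choose a plan with $\mathbb E[h(M)-Q/2]\ge\Delta-\epsilon$, and apply Lemma 3 to it. The resulting plan does not depend on $T$ or $S$. Run Algorithm 1 against any player obeying (2), and put $a=T/S$.

The epochs fit in the horizon, since $\sum_kL_k\le(\tau_0-\tau_n)T\le T$. Let $\mathcal F_k$ contain all the randomness through epoch $k$. By construction, $Z_k$ is standard Gaussian conditionally on $\mathcal F_{k-1}$. Thus $(M,Q)$ has the law prescribed by the plan, and $(p_k)$ is an $(\mathcal F_k)$-martingale. We bound the two terms of (4) in turn.

**The comparator.** The nonzero values of $\sigma_k=\|v_k\|_*$ form a finite set, and $p_{k-1}$ is bounded above and away from zero. By property 2, the following estimates hold uniformly over all histories with $v_k\ne0$:
$$L_k=\Theta(T),\qquad\mu_k=\Theta(T/S^2)\to\infty,\qquad\frac{L_k}{1+2\mu_k}=\Theta(S^2)\to\infty.$$
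Property 2 also gives $2\mu_k(\tau_{k-1}-\tau_k)T=a^2\sigma_k^2$. Hence $(1+2\mu_k)L_k/(a^2\sigma_k^2)\to1$ uniformly.

Lemma 1(b), applied conditionally on $\mathcal F_{k-1}$, yields $\mathbb E|Y_k-a\sigma_kZ_k|=o(a)$, where $Y_k=0$ for a skipped epoch. The number of epochs is fixed, so $\mathbb E\|\sum_tm_t-aM\|_*=o(a)$. Since $h$ is Lipschitz and positively homogeneous,

$$\mathbb E\,h\Big(\sum_tm_t\Big)=a\big(\mathbb Eh(M)+o(1)\big).\tag{9}$$

**The player.** Let $C_k$ be the player's total movement between consecutive rounds of epoch $k$. It is $\mathcal F_k$-measurable, and $\sum_kC_k\le S$ on every path.

Apply Lemma 1(a) conditionally on $\mathcal F_{k-1}$, with $x_j$ equal to $\langle u_k,w_t\rangle$ in round $j$ of the epoch. Since $\|u_k\|_*=1$, summing over epochs gives
$$\mathbb E\sum_t\langle m_t,w_t\rangle\le\mathbb E\sum_k\mu_kC_k=\frac T{2S^2}\,\mathbb E\sum_kp_{k-1}C_k.$$
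By property 3, and then by the martingale property,
$$\mathbb E\sum_kp_{k-1}C_k\le\mathbb E\sum_kp_kC_k+\epsilon S=\mathbb E\Big[p_n\sum_kC_k\Big]+\epsilon S\le(p_0+\epsilon)S.$$
Because $p_0=\mathbb EQ+\epsilon$, we conclude that

$$\mathbb E\sum_t\langle m_t,w_t\rangle\le a\,(\mathbb EQ/2+\epsilon).\tag{10}$$

Substituting (9) and (10) into (4) gives $\mathbb ER\ge Ga(\Delta-2\epsilon-o(1))$. The error term does not depend on the player, and $\epsilon$ is arbitrary. ∎

### 4.5 Proof of Theorem 2

Let $F(x)=\max_{w\in\mathcal D}\{\langle x,w\rangle-\psi(w)/\eta\}$. By the duality between strong convexity and smoothness (Shalev-Shwartz, 2012), $\nabla F(x)$ is the maximizer, and $\|\nabla F(x)-\nabla F(x')\|\le\eta\|x-x'\|_*$.

Put $g_t=\nabla f_t(w_t)$ and $X_t=-\sum_{s\le t}g_s$. Then $w_{t+1}=\nabla F(X_t)$, so each step has length at most $\eta G=S/T$. Smoothness also gives
$$F(X_t)\le F(X_{t-1})-\langle g_t,w_t\rangle+\eta G^2/2.$$
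We sum this inequality and use $h(X_T)\le F(X_T)+\sup\psi/\eta$ and $F(0)=-\inf\psi/\eta$. The result is
$$R\le h(X_T)+\sum_t\langle g_t,w_t\rangle\le\frac{\Delta_\psi}\eta+\frac{\eta G^2T}2=\frac{\Delta_\psi GT}S+\frac{GS}2.$$
Taking the infimum over $\psi$ and combining with Theorem 1 proves both limits. ∎

### 4.6 Proof of Proposition 1

By symmetry, assume that the first coordinate of $w_1$ is nonpositive. Let $b=G/\lambda-D/2\ge D/2$, and play $f(w)=\frac\lambda2\|w-be_1\|^2$ in every round. Its gradient has norm at most $G$, and $\nabla^2f=\lambda I\succeq(\lambda/G^2)\nabla f\nabla f^\top$. It therefore has the stated properties. Its minimizer on $\mathcal D$ is $(D/2)e_1$.

By (3), the player's first coordinate is at most $D/4$ in at least $DT/(4S)$ rounds. Each such round contributes at least
$$\tfrac\lambda2\big[(b-D/4)^2-(b-D/2)^2\big]=\tfrac D8\big(2G-\tfrac74\lambda D\big)\ge GD/32$$
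to the regret. The other rounds contribute nonnegative amounts. ∎

### 4.7 Proof of Theorem 3

The following lemma gives the lower bounds in both Theorem 3 and Theorem 4. We write $w^{(i)}$ for coordinate $i$.

**Lemma 4.** *Suppose Assumption 3 holds. Take an integer $1\le k\le\min\{d,T\}$ and reals $\lambda,b>0$, $\nu\ge1$ and $0<\epsilon\le1/2$. Put*
$$L=\lfloor T/k\rfloor,\qquad\kappa=\frac{1-\epsilon}{1+\epsilon},\qquad\rho=\min\Big\{\epsilon b,\frac D{2\sqrt k}\Big\}.$$
*There is a random $\theta\in\mathcal D$, supported on the first $k$ coordinates, and a random sequence of $kL$ losses of the form $\frac\lambda2(w^{(i)}\pm b)^2$ with $i\le k$, such that every player obeying (2) satisfies*

$$\mathbb E\sum_t[f_t(w_t)-f_t(\theta)]\ge\frac{\lambda b}2\Big[\kappa kb\nu\ln\Big(1+\frac{L\rho^2}{11b^2\nu}\Big)-(1+\epsilon)(\nu-1)S\Big].\tag{11}$$

*Proof.* Draw $\theta^{(1)},\dots,\theta^{(k)}$ independently with density $\rho^{-1}\cos^2(\pi z/(2\rho))$ on $[-\rho,\rho]$. This density has Fisher information $\pi^2/\rho^2$.

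In epoch $i$, draw a fresh sticky chain of length $L$, with mean $\vartheta=\theta^{(i)}/b$ and memory $\mu=(\nu-1)/2$. Play $\frac\lambda2(w^{(i)}-b\xi_j)^2$ in its round $j$. Writing $x_j=w_t^{(i)}-\theta^{(i)}$, we have
$$f_t(w_t)-f_t(\theta)=\tfrac\lambda2x_j^2-\lambda b(\xi_j-\vartheta)x_j.$$
Apply Lemma 1(a) conditionally on $\theta$ and the earlier epochs. Over all epochs, the subtracted terms have expected sum at most $\lambda b(1+\epsilon)\mu S$.

For the squared terms, we use the van Trees inequality (Gill and Levit, 1995). Suppose the prior density is smooth on an interval, vanishes at its endpoints, and has Fisher information $I_0$. If the data have Fisher information at most $I$, then every estimator has mean squared error at least $1/(I_0+I)$.

Earlier epochs are independent of $\theta^{(i)}$. The sign $\xi_1$ carries information $1/(b^2(1-\vartheta^2))\le1/(3\rho^2)$ about $\theta^{(i)}$. Put $\pi_s=(1+s\vartheta)/2$ for $s=\pm1$. The chain leaves state $s$ with probability $\pi_{-s}/(1+\mu)$, so each transition carries information
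$$\frac1{4b^2}\sum_{s=\pm1}\frac{\pi_s}{\pi_{-s}(\mu+\pi_s)}\le\frac1{\kappa b^2\nu}.$$
Here we used $\pi_s/(\mu+\pi_s)\le(1+\epsilon)/\nu$ and $\pi_{-s}\ge(1-\epsilon)/2$. Therefore
$$\sum_{j=1}^L\mathbb Ex_j^2\ge\sum_{j=0}^{L-1}\frac1{11/\rho^2+j/(\kappa b^2\nu)}\ge\kappa b^2\nu\ln\Big(1+\frac{L\rho^2}{11b^2\nu}\Big).$$
Summing over the epochs proves (11). ∎

We now prove Theorem 3. Rescale so that $G=D=1$, and hence $\alpha\le1$. Put
$$K=d/\alpha\ge1,\qquad P=\min\{T,\ T/S,\ KT/S^2\},\qquad U=K\ln(1+\sqrt T/K).$$
Note that $(\ln2)\min\{K,\sqrt T\}\le U\le\sqrt T$. We must show $V_{\rm exp}\asymp P+U$.

**Lower bound.** For $x\in[1,\sqrt T]$, apply Lemma 4 with
$$k=\min\{d,\lfloor x\rfloor\},\qquad b=x/k,\qquad\epsilon=\tfrac12,\qquad\lambda b=\tfrac49\min\{1,1/(\alpha b)\},$$
and fill any remaining rounds with zero losses.

Since $b\ge1$, we have $|w^{(i)}\pm b|\le3b/2$ on $\mathcal D$. So the gradients have norm at most 1. Also $\alpha\lambda(w^{(i)}\pm b)^2\le1$, which is the condition for $\alpha$-exp-concavity.

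Next, $b\le\max\{2,x/d\}$ gives $\lambda b\ge\frac29\min\{1,K/x\}$. Using $\rho^2=1/(4k)$ and $L\ge T/(2k)$ in (11), we obtain

$$V_{\rm exp}\ge\tfrac1{27}\min\{1,K/x\}\Big[x\nu\ln\Big(1+\frac T{88x^2\nu}\Big)-5(\nu-1)S\Big]\tag{12}$$

whenever the bracket is nonnegative.

Taking $\nu=1$ and $x=\min\{K,\sqrt T\}$ gives $V_{\rm exp}=\Omega(U)$.

Now let $x=\max\{1,1000S\}$. If $x\le\sqrt T$, take $\nu=T/x^2$. The bracket is at least $x\nu(\frac1{89}-\frac1{200})\ge T/(200x)$, so $V_{\rm exp}=\Omega(P)$. If $x>\sqrt T$, then $P\le10^6\min\{\sqrt T,K\}=O(U)$. In both cases, $V_{\rm exp}=\Omega(P+U)$.

**Upper bound.** Let $s=\min\{S,\sqrt T\}$. If $s<K$, use the better of standing still and Theorem 2 with budget $s$. The regret is at most $\min\{T,T/s\}$. This equals $P$ when $s=S$, and is $O(U)$ when $s=\sqrt T$.

Suppose that $s\ge K$. We run LightONS with $\gamma=2\alpha/5$, $\beta=9dT/(\gamma s^2)$, $A_0=\beta I$ and $y_1=0$. In round $t$:

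1. Play the Euclidean projection $w_t$ of $y_t$ onto $\mathcal D$, and let $g_t=\nabla f_t(w_t)$.
2. If $y_t\notin\mathcal D$ and $\langle g_t,y_t\rangle<0$, let $\tilde g_t$ be the component of $g_t$ orthogonal to $y_t$. Otherwise let $\tilde g_t=g_t$.
3. Set $A_t=A_{t-1}+\gamma\tilde g_t\tilde g_t^\top$ and $y'=y_t-A_t^{-1}\tilde g_t$.
4. If $\|y'\|\le1$, set $y_{t+1}=y'$. Otherwise *reset*: let $y_{t+1}$ be the projection of $y'$ onto $\mathcal D$ in the $A_t$-norm.

We first check the budget. Put $\ell_t=\|A_t^{-1}\tilde g_t\|$. Convexity of $A\mapsto\operatorname{tr}A^{-1}$ gives
$$\gamma\ell_t^2\le\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}.$$
By Cauchy–Schwarz, $\sum_t\ell_t\le\sqrt{dT/(\gamma\beta)}=s/3$.

A round without a reset moves the player by at most $\ell_t$. A reset moves the player by at most 1. Each reset requires the $\ell_t$ to have summed to more than $1/2$ since the previous reset or the start. Thus the total movement is at most $3\sum_t\ell_t\le s$.

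For the regret, fix $u\in\mathcal D$ and put $z_t=\langle\tilde g_t,y_t-u\rangle$, so that $|z_t|\le3/2$. We claim that $\langle g_t,w_t-u\rangle\le z_t$. If $\tilde g_t=g_t$, this follows from $\langle g_t,y_t-w_t\rangle\ge0$. Otherwise, $g_t-\tilde g_t$ is a negative multiple of the outward normal at $w_t$, and $\tilde g_t\perp y_t-w_t$, which again gives the claim.

The tangent inequality for $e^{-\alpha f_t}$, and the bound $\ln(1+z)\le z-z^2/5$ on $(-1,3/2]$, now yield
$$f_t(w_t)-f_t(u)\le\alpha^{-1}\ln(1+\alpha z_t)\le z_t-\tfrac\gamma2z_t^2.$$
The update satisfies
$$\|y_{t+1}-u\|_{A_t}^2\le\|y_t-u\|_{A_{t-1}}^2+\gamma z_t^2-2z_t+\tilde g_t^\top A_t^{-1}\tilde g_t.$$
Summing, and using $\gamma\tilde g_t^\top A_t^{-1}\tilde g_t\le\ln(\det A_t/\det A_{t-1})$, we get
$$R\le\frac\beta8+\frac d{2\gamma}\ln\Big(1+\frac{\gamma T}{\beta d}\Big)\le\frac{3KT}{s^2}+\frac{5K}4\ln\Big(1+\frac T{K^2}\Big).$$
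The last term is $O(U)$. Since $1\le K\le s$, we also have $KT/s^2\le KT/S^2+K=P+O(U)$. ∎

### 4.8 Proof of Theorem 4

**Lower bound.** Apply Lemma 4 with $k=1$ and $\epsilon=b/(2(b+S))$. Add $\frac\lambda2\sum_{i\ge2}(w^{(i)})^2$ to every loss. This term is nonnegative and vanishes at $\theta$, so (11) still holds. The losses are now $\lambda$-strongly convex, with gradient norm at most $\lambda(b+D/2)=G$.

Put
$$\Lambda=1+\frac{(1+\epsilon)S}{\kappa b},\qquad\nu_0=\frac{T\rho^2}{11b^2}e^{-\Lambda},\qquad\nu=\max\{1,\nu_0\}.$$
If $\nu_0\ge1$, the bracket in (11) is at least $\nu_0[\kappa b\Lambda-(1+\epsilon)S]=\kappa b\nu_0$. If $\nu_0<1$, it is at least $\kappa b\ln(1+e\nu_0)\ge\kappa b\nu_0$. In either case,
$$V_{\rm sc}\ge\lambda\kappa\rho^2Te^{-\Lambda}/22.$$
Now $\kappa\ge1/3$ and $\rho=\frac12\min\{D,b^2/(b+S)\}$. Moreover, $(1+\epsilon)/\kappa\le1+7\epsilon$, which gives $\Lambda\le S/b+9/2$. This proves the lower bound.

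**Upper bound.** Run projected gradient descent from $w_1=0$, with
$$\eta_t=\frac1{\lambda(t+t_0)},\qquad t_0=\frac T{e^{\lambda S/G}-1}.$$
Its movement is at most $G\sum_t\eta_t\le(G/\lambda)\ln(1+T/t_0)=S$. For every $u\in\mathcal D$, strong convexity and nonexpansiveness of the projection give
$$f_t(w_t)-f_t(u)\le\frac{\lambda(t+t_0-1)}2\|w_t-u\|^2-\frac{\lambda(t+t_0)}2\|w_{t+1}-u\|^2+\frac{\eta_tG^2}2.$$
The distance terms telescope, so $R\le\lambda t_0D^2/8+GS/2$. ∎

## 5 Conclusion and Future Work

For convex losses with $1\ll S\ll\sqrt T$, a movement budget is asymptotically no better than a speed limit. Both have minimax regret $(1+o(1))\Delta GT/S$, for every action set and norm. Curvature makes saving worthwhile: the gain is polynomial in $S$ for exp-concave losses and exponential for strongly convex losses.

Several questions remain. Theorem 1 is a limit for a fixed geometry, and our proof gives no rate of convergence. It also measures movement and Lipschitz continuity in the same norm, and the leading constant for two unrelated norms is not determined here. For curved losses, we leave open the range $\alpha GD>1$ in Theorem 3, and the gap between the rates $\lambda/G$ and $1/b$ in Theorem 4.

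## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
- P. Azimzadeh, E. Bayraktar. Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752, 2026.
- M. Badiei, N. Li, A. Wierman. Online convex optimization with ramp constraints. CDC, 2015.
- P. Boyle, T. Vorst. Option replication in discrete time with transaction costs. *Journal of Finance*, 1992.
- L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- N. Drenska, R. Kohn. Prediction with expert advice: a PDE perspective. *Journal of Nonlinear Science*, 2020.
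- D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. ICML, 2020.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- S. Kusuoka. Limit theorem on option replication cost with transaction costs. *Annals of Applied Probability*, 1995.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.
- R. T. Rockafellar, R. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 1976.
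- T. Samakhoana, B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
- U. Sherman, T. Koren. Lazy OCO: online convex optimization on a switching budget. COLT, 2021.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- G. Wang, Y. Wan, T. Yang, L. Zhang. Online convex optimization with continuous switching constraint. arXiv:2103.11370, 2021.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.
- Z. Zhang, A. Cutkosky, I. Paschalidis. Optimal comparator adaptive online learning with switching cost. NeurIPS, 2022.
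- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
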